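# A Short Proof of the Sample Complexity Bounds for Learning Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Leland and Choi state that learning a deterministic and decomposable probabilistic circuit of known structure and size $S$ takes $\Theta((S+\log(1/\delta))/\epsilon)$ samples in reverse KL divergence and $\Theta((S+\log(1/\delta))/\epsilon^2)$ samples in Hellinger distance. We give a short, elementary proof. The upper bound needs only the Chernoff bound for one coin. For the lower bound we perturb the weights that maximize the product of the edge flows, after which all distance estimates follow from one identity. The proof covers every structure, with absolute constants and a range of $\epsilon$ that does not depend on the circuit. The same construction gives the tight rate for total variation distance.

## 1 INTRODUCTION

Probabilistic circuits (PCs) represent distributions by sums and products arranged so that inference is tractable [7]. Aden-Ali and Ashtiani [1] bounded the number of samples needed to learn tree-shaped circuits. Leland and Choi [11, Theorem 4.1] gave matching upper and lower bounds for deterministic and decomposable PCs of known structure, and revised their proof in [12].

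Both versions derive the upper bound from Agrawal's theorem on the moment generating function of the multinomial relative entropy [2]. Both derive the lower bound by perturbing uniform weights. Under those weights some nodes are almost never visited: the last node of a decision list of length $S$ is reached with probability $2^{1-S}$, so perturbing it as in [11] has an exponentially small effect. The revision [12] rescales the perturbations, and requires $\epsilon$ to be at most of the order of the square root of the smallest probability of reaching a node.

This note proves both bounds from one observation: the edge flows of *any* distribution on the circuit's support are the flows of some choice of weights.

- Applied to the empirical distribution, it reduces the upper bound to a single coin. We keep the top-down conditioning of [12], but need neither the multinomial theorem nor an optimized exponent.
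- Applied to the distribution that maximizes the product of the flows, it gives a centre around which all parameters are equally visible. This is the main new step. No estimate has to be propagated through the circuit, and depth and fan-in play no role.

Beyond basic facts about PCs and divergences, the only result we quote is the binomial Chernoff bound. The proof also removes the structure-dependent restriction on $\epsilon$. With one further estimate, it closes the gap between $S/\epsilon$ and $S/\epsilon^2$ that [11, 12] leave for total variation.

## 2 PRELIMINARIES

**Notation** The true distribution is $P$, the learned one is $\hat P$, and $M$ is the number of samples. Logarithms are natural. For $u,v\in\{-1,1\}^S$, we write $H(u,v)$ for the Hamming distance and $v^i$ for $v$ with its $i$th sign flipped.

### 2.1 SAMPLE COMPLEXITY

**Definition 2.1.** For distributions $P,Q$ on a finite set, let $A(Q,P)=\sum_{\mathbf x}\sqrt{Q(\mathbf x)P(\mathbf x)}$ and

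$$D_{\mathsf H}(Q\|P)^2=1-A(Q,P),\qquad D_{\mathsf{TV}}(Q\|P)=\frac12\sum_{\mathbf x}|Q(\mathbf x)-P(\mathbf x)|,\qquad D_{\mathsf{KL}}(Q\|P)=\sum_{\mathbf x}Q(\mathbf x)\log\frac{Q(\mathbf x)}{P(\mathbf x)}.$$

We use the following textbook facts [13, Section 2.4]. Both $D_{\mathsf H}$ and $D_{\mathsf{TV}}$ are metrics, and

$$D_{\mathsf{TV}}^2\le 2D_{\mathsf H}^2\le D_{\mathsf{KL}}.\tag{1}$$

Also $A(Q^{\otimes M},P^{\otimes M})=A(Q,P)^M$, and hence

$$D_{\mathsf{TV}}(Q^{\otimes M}\|P^{\otimes M})^2\le 2M\,D_{\mathsf H}(Q\|P)^2.\tag{2}$$

Given a class $\mathcal P$, the sample complexity $\Phi(D,\epsilon,\delta)$ is the least $M$ for which some learner, given $M$ independent samples from any $P\in\mathcal P$, achieves $\Pr[D(\hat P\|P)\le\epsilon]\ge1-\delta$. The learner may be randomized and may output any distribution.

### 2.2 PROBABILISTIC CIRCUITS

**Definition 2.2.** A *structure* is a rooted directed acyclic graph of sum nodes, product nodes and leaves, where each leaf is an indicator $\mathbb 1[X=0]$ or $\mathbb 1[X=1]$ of a Boolean variable. *Weights* $\theta$ give each sum node a probability vector on its outgoing edges. A product node multiplies its children, a sum node takes their weighted average, and the root computes $P_\theta$.

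The *scope* of a node is the set of variables below it. As in [11], structures are assumed to be:

- *smooth*: the children of a sum node have equal scopes;
- *decomposable*: the children of a product node have disjoint scopes;
- *deterministic*: under positive weights, the children of a sum node have disjoint supports.

We fix such a structure, known to the learner, and let $\mathcal P$ be the class of all $P_\theta$, with zero weights allowed. Its *size* is the number of free parameters,

$$S=\sum_{\text{sum nodes }n}(\mathsf{ch}(n)-1),$$

where $\mathsf{ch}(n)$ is the number of children of $n$. Sum nodes with one child can be contracted. The number of weights then lies between $S$ and $2S$, and for bounded fan-in the number of sum nodes is also $\Theta(S)$. So our bounds hold under the size conventions of both [11] and [12].

## 3 LEARNING PROBABILISTIC CIRCUITS

### 3.1 SUM NODES REDUCE TO COINS

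Replace each sum node with $k$ children by a binary tree of $k-1$ sum nodes. This preserves $\mathcal P$ and the three structural properties. There are now exactly $S$ sum nodes, which we call *coins* and number $1,\dots,S$ with ancestors first. The letter $e$ always denotes one of the $2S$ edges leaving a coin, and $\bar e$ is the other edge leaving that coin.

We recall the standard description of $P_\theta$ by trees [6, 7]. To draw a sample, toss all coins independently according to $\theta$. Then walk down from the root, following every edge at a product node and the chosen edge at a coin. Whether coin $i$ is reached depends only on coins $1,\dots,i-1$.

By decomposability and smoothness, the walk traces a tree with exactly one leaf per variable, and these leaves spell the sample $\mathbf x$. By determinism, $\mathbf x$ determines this tree, which we denote $\mathsf{tree}(\mathbf x)$. Let $\mathcal X$ be the set of assignments spelled by trees. Every edge lies in some tree, and

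$$P_\theta(\mathbf x)=\prod_{e\in\mathsf{tree}(\mathbf x)}\theta_e\qquad(\mathbf x\in\mathcal X).\tag{3}$$

### 3.2 MATCHING FLOWS

For a distribution $\mu$ on $\mathcal X$, the *flow* $\mu(n)$ of a node, or $\mu(e)$ of an edge, is the probability that it belongs to $\mathsf{tree}(\mathbf x)$ when $\mathbf x\sim\mu$.

**Lemma 3.1** (Flow Matching)**.** *Let $\mu$ be any distribution on $\mathcal X$. For $e$ leaving coin $i$, put $\theta_e=\mu(e)/\mu(i)$, or $\theta_e=1/2$ if $\mu(i)=0$. Then $P_\theta$ and $\mu$ have the same flows.*

*Proof.* Induct downwards from the root, where both flows are $1$. A tree enters any other node at most once. So under either distribution, the flow of that node is the total flow of its product parents and of the coin edges entering it. Once the flows agree at coin $i$, each edge $e$ leaving it has $P_\theta(e)=P_\theta(i)\theta_e=\mu(e)$. □

When $\mu$ is the empirical distribution, these weights are the usual closed-form maximum-likelihood estimate (MLE) [10].

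## 4 TIGHT SAMPLE COMPLEXITY RESULTS

**Theorem 4.1.** *There is an absolute constant $\epsilon_0>0$ such that, for every smooth, deterministic and decomposable structure of size $S\ge1$, all $0<\epsilon\le\epsilon_0$ and all $0<\delta\le1/3$,*

$$\Phi(D_{\mathsf{KL}},\epsilon,\delta)=\Theta\Big(\frac{S+\log(1/\delta)}{\epsilon}\Big),\qquad \Phi(D_{\mathsf H},\epsilon,\delta)=\Theta\Big(\frac{S+\log(1/\delta)}{\epsilon^2}\Big).$$

*The implied constants are absolute. The MLE attains the upper bounds, rounded up, for all $\epsilon>0$ and $\delta\in(0,1]$.*

The lower bounds need some restriction on $\epsilon$ and $\delta$, since no samples are required when $\delta=1$ or when the Hellinger tolerance is $1$.

**Corollary 4.2.** *In the same setting, $\Phi(D_{\mathsf{TV}},\epsilon,\delta)=\Theta\big((S+\log(1/\delta))/\epsilon^2\big)$.*

Since $2D_{\mathsf H}^2\le D_{\mathsf{KL}}$, the theorem follows from the upper bound for $D_{\mathsf{KL}}$ and the lower bound for $D_{\mathsf H}$. We prove these in full below. The corollary needs one more estimate, given in Appendix A.

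### 4.1 THE UPPER BOUND

Let $\mathrm{kl}(q\|p)$ be the KL divergence between coins of biases $q$ and $p$. For $K\sim\mathrm{Bin}(m,p)$, the Chernoff bound [8] states that

$$\Pr[K\ge k]\le\exp(-m\,\mathrm{kl}(k/m\|p))\qquad(mp\le k\le m),$$

and symmetrically for the lower tail. The tail estimate in the next proof is standard; see [3, Lemma 2.8]. Reducing categorical variables to coins is also the first step of [2].

**Lemma 4.3** (One Coin)**.** *Let $K\sim\mathrm{Bin}(m,p)$ and $Z=m\,\mathrm{kl}(K/m\|p)$, with $Z=0$ if $m=0$. Then $\mathbb E\exp(Z/2)\le3$.*

*Proof.* Fix $t>0$. Apply the Chernoff bound at the least integer $k\in[mp,m]$ with $m\,\mathrm{kl}(k/m\|p)\ge t$, if there is one. This gives $\Pr[Z\ge t,\,K\ge mp]\le\exp(-t)$. Adding the lower tail, $\Pr[Z\ge t]\le2\exp(-t)$. Hence

$$\mathbb E\exp(Z/2)=\int_0^\infty\Pr[\exp(Z/2)\ge s]\,ds\le1+\int_1^\infty\frac{2}{s^2}\,ds=3.\qquad\square$$

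*Proof of the upper bound in Theorem 4.1.* Let $P=P_\theta$, let $\mu$ be the empirical distribution, and let $\hat P=P_{\hat\theta}$ be given by Lemma 3.1. Suppose $m_i$ samples reach coin $i$ and $K_i$ of them take its first edge, whose true weight is $p_i$. By (3) and $\hat P(e)=\mu(e)$,

$$M\,D_{\mathsf{KL}}(\hat P\|P)=M\sum_{e:\,\mu(e)>0}\mu(e)\log\frac{\hat\theta_e}{\theta_e}=\sum_{i=1}^SZ_i,\qquad Z_i=m_i\,\mathrm{kl}(K_i/m_i\|p_i).$$

Reveal the $M$ tosses of coin $1$, then those of coin $2$, and so on. The tosses of the coins before $i$ determine $Z_1,\dots,Z_{i-1}$ and which samples reach coin $i$. Conditionally on them $K_i\sim\mathrm{Bin}(m_i,p_i)$, so $\exp(Z_i/2)$ has conditional mean at most $3$. Thus $\mathbb E\exp(\sum_iZ_i/2)\le3^S$, and Markov's inequality gives

$$\Pr[D_{\mathsf{KL}}(\hat P\|P)>\epsilon]\le3^S\exp(-M\epsilon/2).$$

This is at most $\delta$ once $M\ge2(S\log3+\log(1/\delta))/\epsilon$. □

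### 4.2 THE LOWER BOUND

We first choose weights under which no assignment uses many rare edges. We then perturb each coin in one of two directions, and show that a learner must recover most of these directions. The first step borrows the variational argument of Kiefer and Wolfowitz [9] from optimal experimental design.

**Lemma 4.4** (Balanced Weights)**.** *Some $P_0\in\mathcal P$ has positive flows and satisfies*

$$\sum_{e\in\mathsf{tree}(\mathbf x)}\frac1{P_0(e)}\le2S\qquad\text{for every }\mathbf x\in\mathcal X.$$

*Proof.* Let $\mu$ maximize $\prod_e\mu(e)$ over all distributions on $\mathcal X$. The maximum is positive because every edge lies in some tree. Along $(1-t)\mu+t\mathbb 1_{\mathbf x}$, the logarithm of the product has derivative $\sum_{e\in\mathsf{tree}(\mathbf x)}1/\mu(e)-2S$ at $t=0$, and this cannot be positive. Lemma 3.1 gives $P_0\in\mathcal P$ with the flows of $\mu$. □

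**Lemma 4.5** (Hard Family)**.** *For $0<\rho\le1/50$ there are distributions $P_v\in\mathcal P$, indexed by $v\in\{-1,1\}^S$, such that:*

*(a) $D_{\mathsf H}(P_u\|P_v)\le\rho$ for all $u,v$;*

*(b) for each $i$, the average over $v$ of $D_{\mathsf H}(P_v\|P_{v^i})^2$ is at most $\rho^2/(2S)$;*

*(c) $D_{\mathsf H}(P_u\|P_v)>\rho/12$ whenever $H(u,v)\ge S/8$.*

*Proof.* Let $\theta$ be the weights of $P_0$ from Lemma 4.4, and put

$$c_e=\pm\sqrt{\frac{\theta_{\bar e}}{2S\,P_0(e)}},$$

with opposite signs on the two edges of each coin. Let $\chi_i(\mathbf x)=c_e$ if $\mathsf{tree}(\mathbf x)$ leaves coin $i$ through $e$, and $\chi_i(\mathbf x)=0$ if it misses coin $i$. Lemma 4.4 and $\theta_e+\theta_{\bar e}=1$ give

$$\sum_i\chi_i(\mathbf x)^2\le1\quad\text{for all }\mathbf x,\qquad\qquad \mathbb E_{P_0}\chi_i^2=\frac1{2S}\quad\text{for all }i.\tag{4}$$

At coin $i$ we have $P_0(e)=P_0(i)\theta_e$, so $\theta_ec_e+\theta_{\bar e}c_{\bar e}=0$. Also $|c_e|\le1$. Hence $\theta_e(1+\rho v_ic_e)$ are valid weights for every real vector $v$ with all $|\rho v_i|\le1$. By (3) they define

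$$P_v=P_0\prod_{i=1}^S(1+\rho v_i\chi_i).\tag{5}$$

Fix sign vectors $u,v$. Let $I$ be the set of coordinates where they differ, let $w=(u+v)/2$, and let $V=\sum_{i\in I}\chi_i^2\in[0,1]$. From (5) we read off the identity

$$\sqrt{P_uP_v}=P_w\prod_{i\in I}\sqrt{1-\rho^2\chi_i^2}.$$

The product is at least $1-\rho^2V$ and at most $\exp(-\rho^2V/2)\le1-\rho^2V/4$. Summing over $\mathbf x$,

$$\frac{\rho^2}{4}\,\mathbb E_{P_w}V\le D_{\mathsf H}(P_u\|P_v)^2\le\rho^2\,\mathbb E_{P_w}V.\tag{6}$$

Part (a) follows from $V\le1$.

For (b), take $u=v^i$, so that $V=\chi_i^2$. Since (5) is affine in each coordinate, the average of $P_w$ over $v$ is $P_0$. Now use (4) and (6).

For (c), note that $P_w$ and $P_0$ are, for the same reason, mixtures of the distributions indexed by sign vectors. By (a) and (1), those are pairwise within $\sqrt2\rho$ in total variation, so $D_{\mathsf{TV}}(P_w\|P_0)\le\sqrt2\rho$. If $|I|\ge S/8$, then

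$$\mathbb E_{P_w}V\ge\mathbb E_{P_0}V-\sqrt2\rho\ge\frac1{16}-\frac{\sqrt2}{50}>\frac1{32},\tag{7}$$

and (6) gives $D_{\mathsf H}(P_u\|P_v)^2>\rho^2/128>(\rho/12)^2$. □

What remains is the classical pair of testing arguments of Assouad [4] and Le Cam (see [13, Chapter 2]), which are also used in [5, 11, 12]. We write both out.

*Proof of the lower bound in Theorem 4.1.* Let $\epsilon\le1/1200$ and $\rho=24\epsilon$. Suppose a learner achieves Hellinger error $\epsilon$ with probability $1-\delta$ from $M$ samples. We treat its random seed as part of the data, which changes no distance between the laws of the data.

Let $\hat v$ be a sign vector for which $P_{\hat v}$ is nearest to $\hat P$. If the learner succeeds on $P_v$, then $P_{\hat v}$ is within $2\epsilon=\rho/12$ of $P_v$. So by (c),

$$\Pr\nolimits_v[H(\hat v,v)<S/8]\ge1-\delta\ge2/3\qquad\text{for every }v.\tag{8}$$

*The term $S$.* Draw $v$ uniformly. By (8), $\mathbb E H(\hat v,v)\le\frac23\cdot\frac S8+\frac13S=\frac5{12}S$, so some coordinate $i$ is wrong with probability at most $5/12$. Pair each $v$ with $v^i$, and apply (2), Jensen's inequality and (b):

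$$\frac5{12}\ge\Pr[\hat v_i\ne v_i]\ge\frac12\Big(1-\mathbb E_vD_{\mathsf{TV}}(P_v^{\otimes M}\|P_{v^i}^{\otimes M})\Big)\ge\frac12\Big(1-\rho\sqrt{M/S}\Big).$$

Hence $S\le36M\rho^2$.

*The term $\log(1/\delta)$.* Fix $v$. By (8), the event $H(\hat v,v)<S/8$ has probability at least $1-\delta$ under $P_v$ and at most $\delta$ under $P_{-v}$. Use (a), and then Cauchy–Schwarz on this event and on its complement:

$$\exp(-2M\rho^2)\le(1-\rho^2)^M\le A(P_v^{\otimes M},P_{-v}^{\otimes M})\le2\sqrt\delta.$$

Hence $\log(1/\delta)\le4M\rho^2+\log4\le4M\rho^2+2S$.

Together these give $S+\log(1/\delta)\le112M\rho^2=112\cdot24^2\,M\epsilon^2$. □

## 5 CONCLUSION

Matching flows gives both halves of the sample complexity theorem for deterministic and decomposable PCs. The empirical flows give the learner, and the flows with the largest product give the hard instances. Up to absolute constants, the cost of learning a known structure therefore depends only on its number of free parameters, for all three divergences. Both halves use determinism through (3), and we make no claim about structures without it.

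## A PROOF OF COROLLARY 4.2

This appendix is not used in the proof of Theorem 4.1.

*Proof.* The upper bound follows from $D_{\mathsf{TV}}^2\le D_{\mathsf{KL}}$. For the lower bound we show, by the classical fourth-moment method, that the family of Lemma 4.5 is also separated in total variation.

Let $\rho\le1/2000$ and $H(u,v)\ge S/8$, and keep the notation $I,w,V$. Put $y_i=u_i\chi_i$ and $Y=\sum_{i\in I}y_i$. All expectations are under $P_w$. Since (5) is always a probability distribution,

$$\mathbb E\prod_{i\in I}(1+a_iy_i)=1\qquad\text{for all }a\in[-1,1]^I.$$

Comparing coefficients gives $\mathbb E\,y_iy_j=0$ for $i\ne j$. So $\mathbb EY^2=\mathbb EV>1/32$ by (7).

Next take all $a_i=1/2$, and then all $a_i=-1/2$. Since $1+z\ge\exp(z-z^2)$ for $|z|\le1/2$, and $V\le1$, we get $\mathbb E\cosh(Y/2)\le\exp(1/4)$. As $\cosh z\ge1+z^4/24$, this gives $\mathbb EY^4\le384(\exp(1/4)-1)<110$. By Hölder's inequality,

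$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}>\frac1{2000}.$$

Now $P_u=P_wR_+$ and $P_v=P_wR_-$, where $R_\pm=\prod_{i\in I}(1\pm\rho y_i)$. We use $|\sinh z|\ge|z|$, and then $\big|\log\frac{1+z}{1-z}-2z\big|\le z^2$ for $|z|\le1/2$:

$$|R_+-R_-|\ge\sqrt{R_+R_-}\,\Big|\log\frac{R_+}{R_-}\Big|\ge(1-\rho^2)(2\rho|Y|-\rho^2).$$

Taking expectations,

$$D_{\mathsf{TV}}(P_u\|P_v)\ge\frac{1-\rho^2}{2}\Big(\frac{\rho}{1000}-\rho^2\Big)>\frac\rho{5000}.$$

Given $\epsilon\le5\cdot10^{-8}$, set $\rho=10^4\epsilon$, so that this separation exceeds $2\epsilon$. Choosing $P_{\hat v}$ nearest to $\hat P$ in total variation then gives (8). The rest of the lower bound proof uses only (8), (a) and (b), and yields $S+\log(1/\delta)\le112\cdot10^8\,M\epsilon^2$. □
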